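# The Cost of Turning a Classifier into a Closeness Test

Claude

*Autonomous unpublished manuscript*

## Abstract

A *classifier* is promised that its two training sequences come from different distributions, while a *closeness test* has to establish that they do. We ask how many samples this promise is worth when both must have the same error probability $\epsilon$. The known general conversion of classifiers into closeness tests multiplies the sample size by $\log\frac1\epsilon$. We show that the right factor is $4$. Every classifier with error $\epsilon$ on $n$ samples yields a closeness test with error $\epsilon$ on $\mathcal O(n+\log\frac1\epsilon)$ samples, and on $(4+o(1))n$ samples when $1\ll\log\frac1\epsilon\ll n$. Nothing is assumed about the classifier or the distributions, the additive term is necessary, and the constant $4$ is optimal. For symmetric algorithms designed for a single pair of distributions, the best constant lies between $3.864\ldots$ and $4$, and on every fixed alphabet it equals the former. The test is cross-validation, and its analysis rests on a tournament among the labelings of the pooled sample. We also determine the cost of the conversion when the number of nonadaptive calls to the classifier is limited.

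**Keywords:** Classification, closeness testing, cross-validation, sample complexity

## 1. Background

In *classification*, two training sequences $\overline X$ and $\overline Y$ are drawn *i.i.d.* from distributions $P$ and $Q$, and one must decide which of the two also produced a test sequence $\overline Z$ (Ziv, 1988; Gutman, 1989). In *closeness testing*, only $\overline X$ and $\overline Y$ are given, and one must decide whether $P=Q$ (Batu et al., 2000).

A closeness test can classify by comparing $\overline X$ with $\overline Z$. The converse is harder. A classifier may behave arbitrarily when $P=Q$, whereas a closeness test must be right for every pair of identical distributions.

Acharya et al. (2012) related the two problems as part of their competitive analysis. Let $N^s(\epsilon)$ and $N^t(\epsilon)$ be the numbers of samples that the best symmetric classifier and closeness test for $(P,Q)$ need for error $\epsilon$. Their Lemma 3 states that
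$$\frac{N^t(\epsilon\log\frac1\epsilon)}{\log\frac1\epsilon}\le N^s(\epsilon)\le N^t(\epsilon).$$
The proof tries the classifier on $\log\frac1\epsilon$ disjoint blocks of data and declares the distributions different if it is always right. Even-Dar and Sandler (2011) obtained an equivalence up to a logarithmic factor as well. Gerber and Polyanskiy (2024) used blocks to show that at constant error the two problems have the same minimax complexity up to constants.

The logarithm looks unavoidable. When $P=Q$ a classifier is right half the time, so each block gives one bit of evidence, however accurate the classifier is when $P\ne Q$. The loss matters on large alphabets, where small error is much cheaper than repetition suggests.

**Example 1** *Let $P$ and $Q$ be uniform on disjoint sets of size $k\ge\log\frac1\epsilon$. Matching $\overline Z$ to the training sequence with which it shares a symbol achieves error $\epsilon$ with $\mathcal O\big(\sqrt{k\log(1/\epsilon)}\big)$ samples. The block method needs $\Omega(\sqrt k)$ samples in each block, hence $\Omega(\sqrt k\log\frac1\epsilon)$ in all.*

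Some dependence on $\epsilon$ is also real.

**Example 2** *Let $P$ and $Q$ be point masses on different symbols. One sample classifies them without error. But a closeness test with error $\epsilon$ needs $\Omega(\log\frac1\epsilon)$ samples, since a fair coin produces the same two length-$n$ sequences with probability $4^{-n}$.*

For several standard classes of distributions the small-error complexities of both problems are known and agree up to constants (Diakonikolas et al., 2021; Gerber et al., 2023). These results come from matching bounds proved class by class. They do not apply to a given pair of distributions or a given classifier. A separate line of work builds two-sample tests from the held-out accuracy of classifiers of single observations (Lopez-Paz and Oquab, 2017; Kim et al., 2021). There the data supply many independent trials. Here a single trial consumes a constant fraction of the data.

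We therefore ask for the exact exchange rate between the two problems at a common error probability. To our knowledge, it was not known to be bounded, even after allowing for Example 2.

## 2. Definitions

Alphabets are countable, $0<\epsilon\le\frac1{10}$, and
$$L\stackrel{\text{def}}{=}\ln\tfrac1\epsilon .$$
An *$n$-tuple* is an ordered list $I$ of $n$ distinct positions, and $w_I$ is the corresponding list of entries of a sequence $w$.

Let $\mathcal F$ be a nonempty collection of pairs $(P,Q)$ with $P\ne Q$. A classifier $S$ maps three length-$n$ sequences to $\mathtt x$ or $\mathtt y$. It has *error $\epsilon$ on $\mathcal F$* if for every $(P,Q)\in\mathcal F$,
$$\Pr_{P^n\times Q^n\times P^n}(S=\mathtt y)\le\epsilon\qquad\text{and}\qquad\Pr_{P^n\times Q^n\times Q^n}(S=\mathtt x)\le\epsilon .$$
A closeness test $T$ maps two length-$n$ sequences to `same` or `diff`. It has *error $\epsilon$ on $\mathcal F$* if for every $(P,Q)\in\mathcal F$ and every distribution $R$,
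$$\Pr_{P^n\times Q^n}(T=\mathtt{same})\le\epsilon\qquad\text{and}\qquad\Pr_{R^n\times R^n}(T=\mathtt{diff})\le\epsilon .$$
Let $N^s_{\mathcal F}(\epsilon)$ and $N^t_{\mathcal F}(\epsilon)$ be the smallest $n$ for which such a classifier and such a test exist.

An algorithm is *symmetric* if relabeling the symbols does not affect its output. Following Acharya et al. (2012), $N^s_{P,Q}(\epsilon)$ and $N^t_{P,Q}(\epsilon)$ denote the same quantities for the single pair $(P,Q)$ when only symmetric algorithms are allowed.

Algorithms may be randomized. The tests in Section 5 and the classifiers in Section 6 are deterministic, so the comparisons between $N^s$ and $N^t$ also hold if randomization is forbidden.

Finally, let $\tau=0.3733\ldots$ be the root in $(0,1)$ of $\tau\ln(2e/\tau)=1$, and let
$$c_*\stackrel{\text{def}}{=}\frac1{\tau\ln2}=3.864\ldots$$

## 3. Results

In Section 5 we analyze the cross-validation test of Algorithm 1. In Theorem 5 we show that for every collection $\mathcal F$, and for every pair $(P,Q)$ with symmetric algorithms,
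$$N^t(\epsilon)=\Theta\big(N^s(\epsilon)+L\big),$$
with absolute implied constants. When $L\to\infty$ and $N^s(\epsilon)/L\to\infty$,
$$N^t(\epsilon)\le(4+o(1))\,N^s(\epsilon).$$
The conversion uses the classifier as a black box and needs no knowledge of the distributions. Corollary 6 shows that at the same cost any classifier can be made safe on all distributions, by abstaining when necessary.

In Theorem 8 we improve $4$ to $c_*$ when $\ln|\mathcal F|=o(L)$. This covers symmetric algorithms on $k$ symbols when $k\ln k=o(L)$.

In Section 6 we prove matching lower bounds. Theorem 9 shows that $4$ is optimal for general collections and that $c_*$ is already needed for a single binary pair. For symmetric algorithms on unrestricted alphabets, this places the best constant in $[c_*,4]$, and we do not determine it further.

The test achieving $4$ calls the classifier exponentially many times. Theorem 10 shows that with $m$ nonadaptive calls, for $L^2\le m\le1/\epsilon$, the best possible factor is
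$$\Theta\!\left(\frac{\log(1/\epsilon)}{\log m}\right).$$
Thus the logarithmic loss of the block method is nearly optimal for the number of calls it makes.

## 4. Preliminaries

### Standard bounds

**Fact 1**

1. *If each of $b$ independent decisions is wrong with probability at most $\delta$, then their majority is wrong with probability at most $(4\delta)^{b/2}$.*
2. *(Hoeffding, 1963) If $K$ is the size of the intersection of a fixed and a uniformly random $N$-subset of $[2N]$, then $\Pr(|K-N/2|\ge t)\le2e^{-2t^2/N}$ for $t\ge0$.*
3. *(Chernoff, 1952) Let $e_N$ be the smallest worst-case error of a test between $P^N$ and $Q^N$. Then $-\frac1N\ln e_N$ converges to $C(P,Q)\stackrel{\text{def}}{=}-\ln\inf_{0<s<1}\sum_ip_i^sq_i^{1-s}$.* ■

### Closeness testing is the harder problem

**Lemma 2** *For every $\mathcal F$, and for every $(P,Q)$ with symmetric algorithms,*
$$N^t(\epsilon)\ge\max\Big(N^s(\epsilon),\ \log_4\frac{1-\epsilon}{\epsilon}\Big).$$

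**Proof** As in Acharya et al. (2012), a test $T$ gives the classifier that returns $\mathtt x$ exactly when $T(\overline x,\overline z)=\mathtt{same}$. For the second bound, let $R=\frac{P+Q}2$. Then $P^N\times Q^N\le4^N\,R^N\times R^N$ pointwise, and the event $T=\mathtt{diff}$ gives $1-\epsilon\le4^N\epsilon$. ■

### Error reduction

We will need to square a classifier's error. A majority vote over $c$ blocks takes error $\epsilon$ to about $\epsilon^{c/2}$, which is too weak for a sharp constant. The next lemma reaches $\epsilon^{c-o(1)}$ already for $c=2$. It is proved in Appendix A.

**Lemma 3** *Let $g$ be a possibly randomized rule mapping $\Omega^n$ to $\{0,1\}$, and let $L\ge1$ and $c\ge2$ be real. There is a rule $g'$ on $\lceil cn\rceil+2\lceil c\sqrt L\rceil$ samples such that for every distribution $\mu$ on $\Omega$ and $j\in\{0,1\}$, under i.i.d. sampling from $\mu$,*
$$\Pr(g=j)\le e^{-L}\quad\Longrightarrow\quad\Pr(g'=j)\le e^{-c\,(L-21L^{3/4})}.$$
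*The output of $g'$ depends only on the output probabilities of $g$ on the $n$-tuples of its input.* ■

The lemma applies to classifiers by treating each triple $(X_i,Y_i,Z_i)$ as one sample, and it preserves symmetry.

## 5. Algorithms for closeness testing

Let $S$ be a classifier for length $n$, and let $\overline x,\overline y$ have length $N\ge2n$. Choose uniformly two disjoint $n$-tuples $I,I'$ of positions in $\overline x$, and independently two disjoint $n$-tuples $J,J'$ of positions in $\overline y$. The *cross-validation error* is
$$\mathrm{cv}(\overline x,\overline y)\stackrel{\text{def}}{=}\tfrac12\Pr\big(S(x_I,y_J,x_{I'})=\mathtt y\big)+\tfrac12\Pr\big(S(x_I,y_J,y_{J'})=\mathtt x\big),\tag{1}$$
where the probability is over the tuples and any randomness of $S$.

> **Algorithm 1** Closeness test $T(\overline x,\overline y)$
>
> **Parameters:** A classifier $S$ for length $n$, and $\epsilon$.
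> **Input:** Two sequences of length $N=2n+\big\lceil2\sqrt{n\ell}+2\ell\big\rceil$, where $\ell=\ln\frac4\epsilon$.
> **Output:** `diff` if $\mathrm{cv}(\overline x,\overline y)\le\epsilon/4$, and `same` otherwise.

The trials averaged in (1) overlap heavily, and $N$ is generally too small to hold even two disjoint ones. Yet the next lemma shows that twice the cross-validation error is a valid $p$-value, up to a small correction.

The idea is to compare the true labeling of the pooled sample with another labeling. Train the classifier on the points where the two agree, and test it on the points where they disagree. Its answer is then correct for exactly one of the two. This defines a tournament on the labelings, and in a tournament few players can win almost all their games.

The same count underlies the jackknife+ of Barber et al. (2021), where the players are data points. Pahikkala et al. (2021) counted the labelings with small leave-pair-out error, which compares only labelings that differ by one swap.

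**Lemma 4** *For every classifier $S$, distribution $R$, $N\ge2n$ and $u\ge0$,*
$$\Pr_{R^N\times R^N}(\mathrm{cv}\le u)\le2u+2e^{-(N-2n)^2/(2N)}.$$

**Proof** Fix a pooled sequence $w$ of length $2N$. A *labeling* is an $N$-subset $B\subset[2N]$. Let $\mathrm{cv}(B)$ be the cross-validation error when $\overline x$ consists of the entries in $B$ and $\overline y$ of the others. It does not depend on the order within either sequence.

Two labelings $B,B'$ with $|B\cap B'|=K$ divide the positions into four cells,
$$B\cap B',\qquad (B\cup B')^c,\qquad B\setminus B',\qquad B'\setminus B,$$
of sizes $K$, $K$, $N-K$, $N-K$. If all have size at least $n$, draw independent uniform $n$-tuples $I,J,I',J'$ from these cells, in this order, and let
$$e(B,B')\stackrel{\text{def}}{=}\tfrac12\Pr\big(S(w_I,w_J,w_{I'})=\mathtt y\big)+\tfrac12\Pr\big(S(w_I,w_J,w_{J'})=\mathtt x\big).$$
Otherwise let $e(B,B')=\frac12$. Exchanging $B$ and $B'$ fixes the first two cells and swaps the last two. Hence
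$$e(B,B')+e(B',B)=1.\tag{2}$$

Now fix $B$ and let $B'$ be uniform. By Fact 1, some cell has size below $n$ with probability $\eta\le2e^{-(N-2n)^2/(2N)}$. Given any other value of $K$, the first two cells are independent uniform $K$-subsets of $B$ and $B^c$. The four tuples are then distributed exactly as in (1), so
$$E_{B'}\,e(B,B')=(1-\eta)\,\mathrm{cv}(B)+\eta/2.\tag{3}$$

Let $G=\{B:\mathrm{cv}(B)\le u\}$ contain a fraction $\gamma$ of the labelings. For independent uniform $B$ and $B'$,
$$\frac{\gamma^2}2\overset{(a)}=E\big[e(B,B')\,\mathbf 1_{B\in G}\mathbf 1_{B'\in G}\big]\le E\big[e(B,B')\,\mathbf 1_{B\in G}\big]\overset{(b)}\le\gamma\Big(u+\frac\eta2\Big),$$
where $(a)$ follows from (2) and $(b)$ from (3). Thus $\gamma\le2u+\eta$ for every $w$.

When $w\sim R^{2N}$, all labelings are equally likely to be in $G$. The true labeling is therefore in $G$ with probability $E\gamma\le2u+\eta$. ■

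**Theorem 5** *For every $\mathcal F$, and for every $(P,Q)$ with symmetric algorithms, $N^t(\epsilon)=\Theta(N^s(\epsilon)+L)$. Moreover, with $n=N^s(\epsilon)$,*
$$N^t(\epsilon)\le4n+\mathcal O\big(nL^{-1/4}+\sqrt{nL}+L\big).$$
*All implied constants are absolute.*

**Proof** Let $n'=N^s(\epsilon^2/4)$, and run Algorithm 1 with a classifier for length $n'$ that has error $\epsilon^2/4$. The test is symmetric if the classifier is.

Suppose the distributions are identical. The excess $d=N-2n'$ is at least $2\ell+2\sqrt{n'\ell}$, so $d^2\ge2\ell d+4n'\ell=2N\ell$. By Lemma 4,
$$\Pr(T=\mathtt{diff})\le\frac\epsilon2+2e^{-\ell}=\epsilon .$$

Suppose instead that $(P,Q)$ is one of the given pairs. For each fixed choice of tuples, the three sequences passed to the classifier are independent *i.i.d.* samples. Hence $E\,\mathrm{cv}\le\epsilon^2/4$, and by Markov's inequality $\Pr(T=\mathtt{same})\le\epsilon$. Therefore
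$$N^t(\epsilon)\le2n'+\big\lceil2\sqrt{n'\ell}+2\ell\big\rceil.\tag{4}$$

It remains to bound $n'$. Since $4\epsilon\le\epsilon^{1/3}$, a majority over $19$ blocks has error at most $\epsilon^3\le\epsilon^2/4$, so $n'\le19n$. Together with (4) and Lemma 2, this proves the first claim. It also proves the second when $L<42^4$.

For $L\ge42^4$, apply Lemma 3 with
$$c=\frac{2L+\ln4}{L-21L^{3/4}}=2+\mathcal O(L^{-1/4}).$$
This gives $n'\le2n+\mathcal O(nL^{-1/4}+\sqrt L)$, and (4) completes the proof. ■

One may take $\mathcal F$ to be all the pairs on which a given classifier has $n$-sample error $\epsilon$, so the theorem applies equally to universal classifiers. It also provides a reject option, in the sense of Gutman (1989), that is valid without any assumption on the distributions.

**Corollary 6** *With the number of samples in Theorem 5, there is a classifier that may abstain, that answers correctly with probability at least $1-2\epsilon$ on $\mathcal F$, and that answers incorrectly with probability at most $\epsilon$ on every pair of distributions.*

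**Proof** Run $T(\overline x,\overline z)$ and $T(\overline z,\overline y)$. Return $\mathtt y$ if only the first says `diff`, return $\mathtt x$ if only the second does, and otherwise abstain. The answer is correct if both runs are. An incorrect answer requires `diff` from the run whose two inputs have the same distribution. ■

For small collections the constant $4$ can be lowered. Let
$$\alpha\stackrel{\text{def}}{=}\frac1{\log_2(2/\tau)}\approx0.413.$$
The definition of $\tau$ gives $2^{1-1/\alpha}=\tau$ and $\alpha(1-\tau)=1/c_*$. We need the following inequality, proved in Appendix B.

**Lemma 7** *For $p,q\ge0$, $0<s<1$, and $r=\big(\frac{p^\alpha+q^\alpha}2\big)^{1/\alpha}$,*
$$p+q-2r\ge(1-\tau)\big(sp+(1-s)q-p^sq^{1-s}\big).\qquad\blacksquare$$

**Theorem 8** *If $L\to\infty$ and $\ln|\mathcal F|=o(L)$, then*
$$N^t_{\mathcal F}(\epsilon)\le(c_*+o(1))\big(N^s_{\mathcal F}(\epsilon)+L\big).$$
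*The same holds for $N^t_{P,Q}$ and $N^s_{P,Q}$ on alphabets of size $k$ with $k\ln k=o(L)$.*

**Proof** Let $n=N^s_{\mathcal F}(\epsilon)$ and $(P,Q)\in\mathcal F$. Simulating the training sequences turns the classifier into a test between $P^n$ and $Q^n$ with error $\epsilon$. Apply Lemma 3 to this test and let $c\to\infty$. By Fact 1,
$$C\stackrel{\text{def}}{=}C(P,Q)\ge\frac{L-21L^{3/4}}{n+2\sqrt L}.\tag{5}$$

Define $r_i$ from $p_i,q_i$ as in Lemma 7. Let $f(i)=(p_i/r_i)^\alpha$, so that $2-f(i)=(q_i/r_i)^\alpha$, and set $f(i)=1$ if $r_i=0$. Consider
$$\Lambda_{P,Q}\stackrel{\text{def}}{=}\prod_{j=1}^Nf(X_j)\big(2-f(Y_j)\big).$$
For $\alpha=1$ this is the two-sample statistic of Turner et al. (2024). Declare `diff` if $\Lambda_{P,Q}\ge|\mathcal F|/\epsilon$ for some $(P,Q)\in\mathcal F$.

Under $(R,R)$ we have $E\Lambda_{P,Q}=\big(E_Rf\cdot(2-E_Rf)\big)^N\le1$. By Markov's inequality and the union bound, the test errs with probability at most $\epsilon$.

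Under $(P,Q)$, with $\beta=\frac1\alpha-1$,
$$E\Lambda_{P,Q}^{-\beta}=\Big(\sum_ip_i^\alpha r_i^{1-\alpha}\Big)^N\Big(\sum_iq_i^\alpha r_i^{1-\alpha}\Big)^N\overset{(a)}\le\Big(\sum_ir_i\Big)^{2N}\overset{(b)}\le e^{-N(1-\tau)(1-e^{-C})}.$$
Here $(a)$ is the AM-GM inequality. For $(b)$, sum Lemma 7 over the symbols and optimize $s$ to get $2(1-\sum_ir_i)\ge(1-\tau)(1-e^{-C})$.

The error under $(P,Q)$ is at most $(|\mathcal F|/\epsilon)^\beta E\Lambda_{P,Q}^{-\beta}$. This is at most $\epsilon$ once
$$N\ge c_*\,\frac{L+\ln|\mathcal F|}{1-e^{-C}}.$$
Since $1/(1-e^{-C})\le1+1/C$, the first claim follows from (5).

For the second claim, let $\mathcal F$ consist of the at most $k!$ relabelings of $(P,Q)$. A symmetric classifier for $(P,Q)$ works for all of them, and the test above is symmetric. ■

## 6. Lower bounds on sample complexity

In both constructions $P$ has a rare symbol that $Q$ lacks. One occurrence of it settles a classification, but gives a closeness test only one bit of evidence. This alone forces $c_*$. To reach $4$ we add a rare *key* symbol that helps the classifier whether it appears in the training sequence or in the test sequence.

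**Theorem 9** *Let $A>0$.*

1. *For every $c<c_*$ and all sufficiently small $\epsilon$, some binary pair satisfies $N^t_{P,Q}(\epsilon)>c\,N^s_{P,Q}(\epsilon)+AL$.*
2. *For every $c<4$ and all sufficiently small $\epsilon$, some finite collection satisfies $N^t_{\mathcal F}(\epsilon)>c\,N^s_{\mathcal F}(\epsilon)+AL$.*

**Proof** We may assume $c>3$. For small $\epsilon$ and all large $n$, we construct problems with $N^s(\epsilon)\le n$ and $N^t(\epsilon)>N\stackrel{\text{def}}{=}\lceil cn\rceil$. The term $AL$ is then absorbed by using a slightly larger $c$.

Suppose that $R^N\times R^N$ and some mixture of the laws $P^N\times Q^N$ are each constant on a finite set $F$ of outcomes. On a uniform element of $F$, any test gives one of its two answers with probability at least $\frac12$. So if $F$ has probability greater than $2\epsilon$ under both laws, no test has error $\epsilon$. Below, $j=\lfloor\theta L\rfloor$, where $\theta$ is a constant slightly less than $1/\ln2$.

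*Part 1.* On $\{0,1\}$ let $P(1)=L/n$ and $Q(1)=0$. Return $\mathtt y$ exactly when every symbol of $\overline z$ equals the first symbol of $\overline y$. This classifier is symmetric and has error $(1-L/n)^n\le\epsilon$.

Let $R(1)=j/(2N)$. Let $F$ be the event that $\overline x$ has exactly $j$ ones and $\overline y$ has none. Both laws are constant on $F$. As $n\to\infty$, its probabilities under $(R,R)$ and $(P,Q)$ tend to
$$\frac{e^{-j}(j/2)^j}{j!}\qquad\text{and}\qquad\frac{e^{-cL}(cL)^j}{j!}.$$
By Stirling's formula these are $\epsilon^{a_0+o(1)}$ and $\epsilon^{a_1+o(1)}$ as $\epsilon\to0$, where
$$a_0=\theta\ln2,\qquad a_1=c-\theta-\theta\ln\frac c\theta .$$
At $\theta=1/\ln2$ and $c=c_*=\theta/\tau$, we have $a_1=\theta(\frac1\tau-1+\ln\tau)=\theta\ln2=1$. Also $a_1$ is strictly increasing in $c>3$. Hence for $c<c_*$ and $\theta$ slightly below $1/\ln2$, both exponents are less than $1$, as required.

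*Part 2.* The alphabet consists of $[2k]$, a symbol $\star$, and a key $\langle H\rangle$ for each $k$-subset $H\subset[2k]$. Let
$$\sigma=\frac1{2\ln2},\qquad\kappa=\frac{1-\sigma}2 .$$
The collection has one pair for each $H$. The distribution $Q_H$ is uniform on $[2k]\setminus H$. The distribution $P_H$ has
$$P_H(\star)=\frac{\sigma L}n,\qquad P_H(\langle H\rangle)=\frac{\kappa L}n,$$
and spreads its remaining mass uniformly on $H$.

If $\overline x$ contains a key, the classifier learns $H$ and makes no error, since $P_H$ and $Q_H$ have disjoint supports. Otherwise it returns $\mathtt x$ exactly when $\overline z$ contains a star or a key. It never errs when $\overline Z$ comes from $Q_H$. When $\overline Z$ comes from $P_H$, it errs with probability at most $e^{-\kappa L}e^{-(\sigma+\kappa)L}=\epsilon$.

Let $R(\star)=j/(2N)$, with the remaining mass uniform on $[2k]$. Let $F$ be the event that no key appears, $\overline x$ has exactly $j$ stars, $\overline y$ has none, and all other symbols are distinct.

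Mix the alternatives uniformly over $H$. Both laws are invariant under permutations of $[2k]$, acting also on the keys, and under permutations of the positions within each sequence. These act transitively on $F$, so both laws are constant on $F$.

Let $k\to\infty$ and then $n\to\infty$. The two probabilities of $F$ tend to
$$\frac{e^{-j}(j/2)^j}{j!}\qquad\text{and}\qquad\frac{e^{-c(\sigma+\kappa)L}(c\sigma L)^j}{j!},$$
with exponents
$$a_0=\theta\ln2,\qquad a_1=c(\sigma+\kappa)-\theta-\theta\ln\frac{c\sigma}\theta .$$
At $\theta=1/\ln2=2\sigma$ and $c=4$, we have $a_1=(2+2\sigma)-2\sigma-1=1$. Again $a_1$ is strictly increasing in $c>3$. For $c<4$ and $\theta$ slightly below $1/\ln2$, both exponents are less than $1$. ■

Finally we limit the number of calls to the classifier. A *resampling test with $m$ calls* chooses $m$ triples of $n$-tuples of positions in the pooled sample, possibly at random but independently of the data. It runs the classifier on each triple and decides from the $m$ answers. The block method is of this form. Such a test is *valid* if, for every classifier and every pair on which that classifier has error $\epsilon$, the test also has error $\epsilon$.

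**Theorem 10** *Every valid resampling test with $m$ calls needs sequences of length*
$$N\ge n\cdot\frac{\ln(1/2\epsilon)}{\ln(4m)}.$$
*If $\epsilon$ is sufficiently small, $n\ge L$, and $L^2\le m\le1/\epsilon$, then length $\mathcal O(nL/\ln m)$ suffices.*

**Proof** Define $\delta$ by $(1-\delta)^n=1/(4m)$. On $\{0,1,2\}$ let
$$P=(0,\delta,1-\delta),\qquad Q=(1,0,0),\qquad R=(1-\delta,\delta,0).$$
Let the classifier return $\mathtt x$ exactly when $\overline z$ contains a $1$ or contains no $0$. It never errs on $(P,Q)$.

Draw the sequences from $(P,Q)$ and replace every $2$ by $0$. The result has the law $R^N\times R^N$ conditioned on the second sequence having no $1$, an event of probability $(4m)^{-N/n}$.

The replacement changes the answer to a call only if its test tuple lies entirely in $\overline x$ and contains no $1$. Hence some answer changes with probability at most $m(1-\delta)^n=\frac14$. It follows that
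$$\epsilon\ge\Pr_{R^N\times R^N}(\mathtt{diff})\ge(4m)^{-N/n}\big(1-\epsilon-\tfrac14\big)\ge\tfrac12(4m)^{-N/n},$$
which is the lower bound.

For the upper bound let $k=\lceil m^{1/3}\rceil$. Since $n\ge L$, blocks of length $\mathcal O(n)$ make the last term in Lemma 4 at most $\epsilon$. In each block, perform $k$ independent random trials as in (1), each testing $x_{I'}$ or $y_{J'}$ with equal probability. The block votes `diff` if all are classified correctly.

Under identical distributions a block votes `diff` with probability
$$E(1-\mathrm{cv})^k=\int_0^1k(1-u)^{k-1}\Pr(\mathrm{cv}\le u)\,du\le\frac2{k+1}+\epsilon .$$
Under $(P,Q)$ it votes `same` with probability at most $k\epsilon$. For small $\epsilon$ both are at most $3/k$. By Fact 1, a majority over $\mathcal O(L/\ln m)$ blocks has error $\epsilon$. The number of calls is $\mathcal O(m^{1/3}L)\le m$. ■

The lower bound does not cover adaptive calls. We leave open whether polynomially many adaptive calls can achieve a constant factor.

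## Appendix A. Proof of Lemma 3

We condition on the error event and argue that a random $1/c$ fraction of the samples carries a $1/c$ fraction of the information. This is the idea of Shearer's lemma, used for tail bounds by Gavinsky et al. (2015). Applied in expectation it loses a factor of two. We apply it to individual sequences, after discarding the few samples that carry much information.

**The rule.** Let $h=\lceil c\sqrt L\rceil\le2c\sqrt L$ and $N=\lceil cn\rceil+2h$. Write $g_j(z)$ for the probability that $g$ outputs $j$ on $z$. For $w\in\Omega^N$ and a set $D$ of $2h$ positions, let $v_j(w,D)$ be the average of $g_j(w_I)$ over the $n$-tuples $I$ that avoid $D$. Define
$$E_j\stackrel{\text{def}}{=}\Big\{w:\ \text{every set of at most $h$ positions lies in some $D$ with $|D|=2h$ and }v_j(w,D)\ge\tfrac12\Big\}.$$

Every $w$ belongs to $E_0\cup E_1$. Otherwise there are sets $H_0$ and $H_1$ witnessing $w\notin E_0$ and $w\notin E_1$. Any $D\supseteq H_0\cup H_1$ would then have $v_0(w,D)+v_1(w,D)<1$, which is impossible.

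Let $g'$ output $1$ on $E_1$ and $0$ elsewhere. Then $g'(w)=j$ implies $w\in E_j$.

Suppose $\Pr_{\mu^n}(g=j)\le e^{-L}$, and write $\mu^N(E_j)=e^{-M}$. We must show that $M/c\ge L-21L^{3/4}$, and may assume $M\le cL$.

**Change of measure.** Let $W$ have law $\nu=\mu^N(\,\cdot\mid E_j)$, and let
$$t_i\stackrel{\text{def}}{=}\ln\frac{\nu(W_i\mid W_1,\dots,W_{i-1})}{\mu(W_i)},\qquad t_I\stackrel{\text{def}}{=}\sum_{i\in I}t_i .$$
Then $\sum_it_i=M$ almost surely, and $Ee^{-t_i}\le1$.

For a fixed tuple $I$, the product
$$\prod_{i\in I}\mu(w_i)\prod_{i\notin I}\nu(w_i\mid w_1,\dots,w_{i-1}),$$
with undefined conditionals chosen arbitrarily, is a distribution under which $w_I\sim\mu^n$. On the support of $\nu$ it equals $\nu(w)e^{-t_I}$. Hence $E[e^{-t_I}g_j(W_I)]\le e^{-L}$. Taking $I$ uniform and independent of $W$, we obtain for every real $\lambda$,
$$E\big[g_j(W_I)\,\mathbf 1_{t_I\le\lambda}\big]\le e^{\lambda-L}.\tag{6}$$

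**Discarding the large terms.** Let $\psi(t)=t-1+e^{-t}$. We have
$$\psi(t)\ge t-1\qquad\text{and}\qquad\psi(t)\ge\frac{t^2}{2+\max(t,0)}.$$
The second bound follows from $e^{-t}\ge1-t+t^2/2$ for $t\le0$, and from $e^{-t}\ge\frac{2-t}{2+t}$ for $t\ge0$.

Since $E\sum_i\psi(t_i)\le M\le cL$, with probability at least $\frac12$ we have $\sum_i\psi(t_i)\le2cL$. Fix such a $W$.

At most $c\sqrt L\le h$ positions have $t_i>1+2\sqrt L$. Since $W\in E_j$, they lie in a set $D$ of size $2h$ with $v_j(W,D)\ge\frac12$. The second bound on $\psi$ gives
$$\sum_{i\notin D}t_i^2\le(3+2\sqrt L)\,2cL\le10cL^{3/2}\qquad\text{and}\qquad\sum_{i:\,t_i<0}t_i^2\le4cL .$$
By the latter and the Cauchy-Schwarz inequality,
$$\sum_{i\notin D}t_i=M-\sum_{i\in D}t_i\le M+\sqrt{2h\cdot4cL}\le M+4cL^{3/4}.$$

**Sampling.** Given that $I$ avoids $D$, it is a sample of size $n$ without replacement from $\lceil cn\rceil$ positions. Thus $t_I$ has mean at most $M/c+4L^{3/4}$ and variance at most $10L^{3/2}$. Let
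$$\lambda=M/c+(4+2\sqrt{10})L^{3/4}.$$
By Chebyshev's inequality, $t_I>\lambda$ with conditional probability at most $\frac14$. The conditional mean of $g_j(W_I)\mathbf 1_{t_I\le\lambda}$ is therefore at least $\frac12-\frac14=\frac14$.

The probability that $I$ avoids $D$ is
$$\prod_{i=0}^{2h-1}\Big(1-\frac n{N-i}\Big)\ge\Big(1-\frac1c\Big)^{2h}\ge e^{-4h/c}\ge e^{-8\sqrt L}.$$
So the left side of (6) is at least $\frac18e^{-8\sqrt L}$, and
$$\frac Mc\ge L-(4+2\sqrt{10})L^{3/4}-8\sqrt L-\ln8\ge L-21L^{3/4}.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 7

We use the numerical bounds $\frac13<\tau<\frac38$ and $0.41<\alpha<\frac12$. By symmetry, homogeneity and continuity, we may assume $u\stackrel{\text{def}}{=}1-s\le\frac12$, $p=1$, and $q=x>0$. Let
$$G(u)=1-u+ux-x^u .$$
We must show that $1+x-2r\ge(1-\tau)G(u)$.

Power means increase with their order, so $r\le(1+\sqrt x)^2/4$ and $1+x-2r\ge\frac12(1-\sqrt x)^2$. Since $1-\tau<\frac23$, the lemma holds whenever
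$$G(u)\le\tfrac34(1-\sqrt x)^2.\tag{7}$$

*Case 1: $u\ge\frac14$.* The function $G$ is concave, with $G(1)=0$ and $G(\frac12)=\frac12(1-\sqrt x)^2$. Hence $G(u)\le(1-u)(1-\sqrt x)^2$ for $u\le\frac12$, which gives (7).

*Case 2: $u<\frac14$ and $x\ge e^{-4}$.* We claim that $G'(\frac14)=x-1-x^{1/4}\ln x\ge0$. For $x\ge1$ this follows from $x-1\ge\sqrt x\ln x$. For $x=e^{-y}$ with $0\le y\le4$ it follows from
$$1-e^{-y}\le\frac y{1+y/2}\le ye^{-y/4}.$$
By concavity $G(u)\le G(\frac14)$, and Case 1 gives (7).

*Case 3: $u<\frac14$ and $x<e^{-4}$.* Let $z=x^\alpha$. Then $z<0.2$ and $x^{1/4}/z>e^{0.64}>1.8$. By convexity and $1.2^{5/2}<1.6$,
$$2r=\tau(1+z)^{1/\alpha}\le\tau(1+z)^{5/2}\le\tau(1+3z).$$
Since $3\tau/(1-\tau)<1.8$,
$$1+x-2r\ge(1-\tau)(1-1.8z)\ge(1-\tau)(1-x^{1/4})\ge(1-\tau)(1-x^u)\ge(1-\tau)G(u).\qquad\blacksquare$$
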